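# A Simpler Proof for Fair Portfolio Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of offering $p$ portfolios to $n$ consumers, divided into $g$ groups, so that the worst-off group loses as little return as possible. The main theorem of Diana et al. approximates the best randomized offering in time $O(Tn^2p)$, with error $B(\sqrt{2\ln g/T}+\ln g/T)$, where $B$ bounds the returns. Their proof runs a dynamic program inside the Freund–Schapire game dynamics.

For $g\ge2$ we replace both components by one rounding lemma, Pythagoras' theorem and the Cauchy–Schwarz inequality. In the same running time we obtain error $B/(2\sqrt T)$, independent of the number of groups. The lemma also yields an exact linear program. We add short proofs of their theorems on interval groups and on generalization.

## 1 Introduction

A firm can maintain only a few investment products, while each of its consumers has her own limit on risk. A consumer takes the best product within her limit, and her *regret* is the return she forgoes compared with a product designed for her alone. Diana et al. [2] ask how to minimize the largest average regret of any group.

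Their central result, Theorem 4 of [2], treats the *ex ante* problem, in which the firm may randomize over sets of products. There are exponentially many such sets, and they handle this with a best-response oracle in a zero-sum game. Our starting point is that the firm only needs to decide *how often each product is offered*. Once these frequencies are fixed, one explicit distribution is best for all consumers simultaneously.

**Related Work.** The only earlier proof of the theorem that we know is that of [2], which rests on Freund and Schapire [5]. Without fairness, the problem is a form of the assortment problem, which Sadowski [12] solved by dynamic programming.

Our tools are known, and our contribution is to apply them to this theorem. The distribution we use is Madow's systematic sample [8]. The closest precedent is due to Fotakis et al. [3, Lemma 3.5], who show that this rounding preserves each client's fractional cost in a facility location problem on the line; see also [6]. The upper bound in Lemma 1 is a standard submodular inequality [10].

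Fotakis, Piliouras and Skoulakis [4] run multiplicative weights on fractional clusterings, with subgradients of the same form as ours. Our update rule is regret matching$^+$ [7, 13], and we analyze it as Novikoff [11] analyzed the perceptron.

**Our Results and Techniques.** Section 3 handles a single group. Sections 4.1 and 4.2 prove the main theorem for $g\ge2$. They use no dynamic program, no exponential weights, no step size and no theorem about games. Section 4.3 treats interval groups without the inductive exchange argument of [2], and Section 5 derives the generalization bound from one integral.

Theorem 4 of [2] is phrased for a particular algorithm, and we obtain all of its guarantees with a different one. The original algorithm, as printed, has a sign error and does not meet the stated bound. Appendix A gives a counterexample and proves the bound for the corrected algorithm. That appendix also shows that the original route can be written compactly, so what our main proof saves is machinery more than lines.

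## 2 Model and Preliminaries

### 2.1 Products and Regret

A product of risk $\tau$ earns $r(\tau)$, where $r$ is non-decreasing and $r(0)=0$. Let $\tau_1<\dots<\tau_m$ be the distinct risk tolerances of the $n$ consumers. We call their indices *levels* and write $r_j=r(\tau_j)$. Cash is always available as product $0$, and
$$0=r_0\le r_1\le\dots\le r_m\le B.$$

As in [2], products are placed at consumer tolerances, so an offering is a set $\mathbf c\subseteq[m]$ of size $p$. We may assume $1\le p\le m$ and $B>0$. A smaller set can be padded to size $p$ without hurting anyone, and we do this silently on output.

A consumer at level $i$ earns
$$f_i(\mathbf c)=\max\{r_j: j\in\mathbf c\cup\{0\},\ j\le i\}.$$
A group $G$ is a nonempty multiset of levels, and its regret is
$$R_G(\mathbf c)=\frac1{|G|}\sum_{i\in G}\bigl(r_i-f_i(\mathbf c)\bigr).$$
Running times count arithmetic operations and comparisons, with the $r_j$ given.

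### 2.2 Fairness *ex post* and *ex ante*

The consumers are partitioned into groups $G_1,\dots,G_g$. For a distribution $\mathcal C$ over offerings, $f_i(\mathcal C)$ and $R_G(\mathcal C)$ denote expectations. The *ex post* and *ex ante* optima are, respectively,
$$v_{\mathrm{post}}=\min_{\mathbf c}\max_k R_{G_k}(\mathbf c),\qquad v=\min_{\mathcal C}\max_k R_{G_k}(\mathcal C).$$
The *marginals* of $\mathcal C$ are the probabilities $\Pr_{\mathbf c\sim\mathcal C}[j\in\mathbf c]$. They form a point of
$$X=\Bigl\{x\in\mathbb R^m_{\ge0}:\sum_jx_j=p\Bigr\}.$$

## 3 Regret Minimization for One Group

When $g=1$, the bound of [2] has zero error and so demands an exact optimum. A standard dynamic program provides it. The main proof for $g\ge2$ does not use this section.

**Proposition 1.** *Given weights $w_i\ge0$, an offering minimizing $\sum_iw_i(r_i-f_i(\mathbf c))$ can be found in time $O(n^2p)$.*

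*Proof.* Sweep the levels upward, deciding at each whether to offer it. The *state* of a partial solution consists of its size, at most $p$, and its highest product. Its *tally* is the weighted regret of the levels swept so far.

Level $i$ adds $w_i(r_i-r_j)$ to the tally, where $j$ is the highest product after the decision at $i$. Future choices and costs therefore depend only on the state, and it suffices to keep one partial solution of least tally per state. There are $m$ steps and $O(mp)$ states. Using back pointers, each state takes constant time per step. ∎

## 4 Regret Minimization for Several Groups

We first reduce the *ex ante* problem to choosing a point of $X$, and then show how to choose it. The last subsection turns to the *ex post* problem.

### 4.1 The Best Distribution with Given Marginals

Given $x\in X$, put $y_0=0$ and $y_j=x_1+\dots+x_j$. Cut $(-\infty,p]$ into the cells
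$$I_0=(-\infty,0],\qquad I_j=(y_{j-1},y_j]\quad(j\in[m]).$$
Draw $\theta$ uniformly from $(0,1]$, and offer product $j$ when $I_j$ contains a point of $\theta+\mathbb Z$. Exactly $p$ of these points lie in $(0,p]$, so at most $p$ products are offered besides cash. Call this distribution $\mathcal C_x$.

For $0\le a\le i$, define the affine function
$$L_{i,a}(x)=r_a+\sum_{a<j\le i}(r_j-r_a)\,x_j.$$

**Lemma 1.** *Fix a level $i$.*

1. *If $\mathcal C$ has marginals $x$, then $f_i(\mathcal C)\le L_{i,a}(x)$ for all $0\le a\le i$.*
2. *For every $x\in X$, we have $f_i(\mathcal C_x)=L_{i,a(i)}(x)$, where $I_{a(i)}$ is the cell containing $y_i-1$.*

*Proof.* For any offering $\mathbf c$, either $f_i(\mathbf c)\le r_a$, or $f_i(\mathbf c)=r_j$ for some $j\in\mathbf c$ with $a<j\le i$. In both cases $f_i(\mathbf c)\le L_{i,a}(\mathbf 1_{\mathbf c})$. Taking expectations gives part 1.

Under $\mathcal C_x$, a consumer at level $i$ takes the product whose cell contains the last point of $\theta+\mathbb Z$ not exceeding $y_i$. That point is uniform on $(y_i-1,y_i]$. This window consists of the whole cells $I_j$ with $a(i)<j\le i$ and a possibly empty part of $I_{a(i)}$. So she takes each such $j$ with probability $x_j$, and takes $a(i)$ otherwise. This is part 2. ∎

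### 4.2 An Algorithm for *ex ante* Fairness

Write $F(x)=\max_kR_{G_k}(\mathcal C_x)$. The algorithm keeps a score $z_j$ for each product and raises the scores of the products that would most help the worst-off group.

> **Algorithm 1.** Start with $z=0\in\mathbb R^m$ and repeat $N=4npT$ times:
>
> 1. Let $x=pz/\sum_jz_j$. If $z=0$, take any $x\in X$.
> 2. Find a group $G$ with $R_G(\mathcal C_x)=F(x)$.
> 3. With $a(i)$ as in Lemma 1, set
> $$s_j=\frac1{|G|}\sum_{i\in G:\ a(i)<j\le i}\bigl(r_j-r_{a(i)}\bigr),\qquad d_j=s_j-\frac{\langle s,x\rangle}{p}.$$
> 4. Replace each $z_j$ by $\max(z_j+d_j,0)$.
>
> Output $\mathcal C_x$ for the visited $x$ with the least $F(x)$.

**Theorem 1 (Main theorem).** *For every integer $T\ge1$, one can compute deterministically, in time $O(Tn^2p)$, a distribution $\mathcal C$ over sets of $p$ products such that*
$$\max_kR_{G_k}(\mathcal C)\le v+B\left(\sqrt{\frac{2\ln g}{T}}+\frac{\ln g}{T}\right).\tag{1}$$
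*Moreover, within this time Algorithm 1 achieves $\max_kR_{G_k}(\mathcal C)\le v+B/(2\sqrt T)$, for every $g$.*

*Proof.* For $g=1$ randomization cannot help, and Proposition 1 gives (1). For $g\ge2$ the second assertion implies (1), so we prove that assertion.

Let $\mathcal C^*$ be an optimal distribution, with marginals $x^*$. We track $\langle z,x^*\rangle$ and the Euclidean norm $\|z\|$. In each round, averaging Lemma 1 over $i\in G$ with $a=a(i)$ gives
$$F(x)-v\ \le\ R_G(\mathcal C_x)-R_G(\mathcal C^*)\ \le\ \langle s,x^*-x\rangle\ =\ \langle d,x^*\rangle.$$
Since $x^*\ge0$, step 4 increases $\langle z,x^*\rangle$ by at least $F(x)-v$.

Next, $d$ is orthogonal to $x$, and hence to $z$. Each $s_j$ lies in $[0,B]$, as does their weighted average $\langle s,x\rangle/p$, so $|d_j|\le B$. Replacing negative coordinates by zero cannot increase a norm. By Pythagoras' theorem, step 4 therefore increases $\|z\|^2$ by at most $nB^2$.

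Finally, $\|x^*\|^2\le\sum_jx_j^*=p$, because marginals lie in $[0,1]$. After $N$ rounds, the Cauchy–Schwarz inequality gives
$$N\Bigl(\min_{\text{visited }x}F(x)-v\Bigr)\le\langle z,x^*\rangle\le B\sqrt{Nnp}.$$
The error is thus at most $B\sqrt{np/N}=B/(2\sqrt T)$.

For the running time, sort the consumers once. Each round then takes $O(n)$ time:

- The indices $a(i)$ are non-decreasing, so one pass finds them all.
- Prefix sums of $x_j$ and $r_jx_j$ give each $L_{i,a(i)}(x)$ in constant time, and hence all group regrets in $O(n)$ time.
- To compute $s$, sweep $j$ upward, maintaining the number of $i\in G$ with $a(i)<j\le i$ and the sum of their $r_{a(i)}$. Each consumer enters and leaves at most once.

The offering changes only when $\theta$ passes the fractional part of some $y_j$. So the output is supported on at most $n$ sets, which can be listed with their probabilities in $O(n^2)$ time. The total is $O(Nn)=O(Tn^2p)$. ∎

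**Remark 1.** The output in [2] is uniform over a list of $T$ offerings. To obtain this form, draw $\theta$ from $\{1/T,2/T,\dots,1\}$. Let $\rho$ be the function equal to $r_j$ on $I_j$. The return at level $i$ changes from $\int_{y_i-1}^{y_i}\rho$ to a Riemann sum of that integral with $T$ equal parts. As $\rho$ is monotone with values in $[0,B]$, the change is at most $B/T$. The total error is then at most $B(1/\sqrt T+1/(2T))$, which still satisfies (1) for $g\ge2$.

Lemma 1 also solves the problem exactly.

**Corollary 1.** *The following linear program in $x\in X$, $h\in\mathbb R^m$ and $t\in\mathbb R$ has value $v$, and $\mathcal C_x$ is optimal for each of its optimal solutions:*
$$\min t\quad\text{subject to}\quad h_i\le L_{i,a}(x)\ \ (i\in[m],\ 0\le a\le i),\qquad \frac1{|G_k|}\sum_{i\in G_k}(r_i-h_i)\le t\ \ (k\in[g]).$$

*Proof.* By part 1 of Lemma 1, the point $x=x^*$, $h_i=f_i(\mathcal C^*)$, $t=v$ is feasible. By part 2, every feasible point has $t\ge F(x)\ge v$. ∎

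### 4.3 Interval Groups

Suppose now that the groups are listed so that every level of $G_k$ lies below every level of $G_{k+1}$. The following is Theorem 6 of [2]. The statement there prints the population optimum where $v_{\mathrm{post}}$ is intended.

**Theorem 2.** *For interval groups, any known bound $B\ge v_{\mathrm{post}}$, and $0<\varepsilon\le B/2$, an offering with $\max_kR_{G_k}(\mathbf c)\le v_{\mathrm{post}}+\varepsilon$ can be found in time $O\bigl(\log(B/\varepsilon)\,p\sum_k|G_k|^2\bigr)$.*

*Proof.* By bisection on $[0,B]$, as in [2], it suffices to find an offering with all group regrets at most a given $\kappa$, or to report that none exists. Run the sweep of Proposition 1, with the tally measuring the regret of the current group. At the end of each group:

1. Discard the partial solutions whose tally exceeds $\kappa$.
2. For each size, keep only the survivor whose highest product is largest.
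3. Reset the tallies to zero.

Step 2 loses nothing. The survivor we keep satisfies all groups so far, uses the same number of products as those it replaces, and leaves every later consumer at least as well off. Hence some solution reaches the end exactly when $\kappa$ is feasible.

While $G_k$ is swept, each size has at most $|G_k|+1$ states: the inherited one, and those whose highest product lies in $G_k$. So this group takes $O(p|G_k|^2)$ time. ∎

## 5 Generalization

Here products may have arbitrary risks $\mathbf c\in\mathbb R^p_{\ge0}$, with cash $c_0=0$, and $r$ takes values in $[0,B]$. Write $f_{\mathbf c}(\tau)=\max_{c_j\le\tau}r(c_j)$. Let $S$ be a sample of $n$ independent tolerances from a distribution $\mathcal D$. Let $R_{\mathcal D}(\mathbf c)$ and $R_S(\mathbf c)$ be the means of $r-f_{\mathbf c}$ under $\mathcal D$ and $S$.

Like [2], we use the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [9]. It states that the supremum distance $K$ between the empirical and true distribution functions satisfies $\Pr[K>\lambda]\le2e^{-2n\lambda^2}$ for all $\lambda>0$.

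The following is Theorem 7 of [2], with $\ln(2/\delta)$ in place of $\ln(4/\delta)$.

**Theorem 3.** *If $n\ge2B^2\varepsilon^{-2}\ln(2/\delta)$, then with probability at least $1-\delta$ we have $|R_S(\mathbf c)-R_{\mathcal D}(\mathbf c)|\le\varepsilon$ for all $p$ and all $\mathbf c$.*

*Proof.* We have
$$r(\tau)-f_{\mathbf c}(\tau)=\int_0^B\mathbf 1\{f_{\mathbf c}(\tau)\le u<r(\tau)\}\,du.$$
Both $f_{\mathbf c}$ and $r$ are non-decreasing, so for each $u$ the integrand is the indicator of an interval of tolerances. The empirical and true probabilities of any interval differ by at most $2K$. Hence $|R_S(\mathbf c)-R_{\mathcal D}(\mathbf c)|\le2BK$. Take $\lambda=\varepsilon/(2B)$. ∎

## Appendix A: The Original Dynamics

Nothing above depends on this appendix.

Let $g\ge2$ and $\eta=\sqrt{2\ln g/T}$. Algorithm 1 of [2] starts with equal group weights, which we take to be $1$. In round $t$ it chooses an offering $\mathbf c(t)$ minimizing the weighted average of the group regrets. It then multiplies the weight of group $k$ by $(1+\eta)^{-u_k(t)}$, where $u_k(t)=R_{G_k}(\mathbf c(t))/B$. The output is uniform over $\mathbf c(1),\dots,\mathbf c(T)$.

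**The sign.** Take $p=1$ and two singleton groups with returns $1$ and $3$. The two offerings have regret vectors $(0,2)$ and $(1,0)$, so $v=2/3$. The second offering is the unique best response to equal weights. The update then lowers only the first group's weight, so that offering is chosen in every round. The output has maximum group regret $1$ for all $T$, which violates (1) for large $T$.

**The corrected algorithm.** With the multiplier $(1+\eta)^{+u_k(t)}$, the error is at most $B\eta$, which implies (1). The argument is the standard potential method [1, 5].

Each best response takes $O(n^2p)$ time by Proposition 1. It does at least as well as a random draw from an optimal distribution, so the weighted average of the $u_k(t)$ is at most $v/B$. Since $(1+\eta)^u\le1+\eta u$ on $[0,1]$, the total weight grows by a factor of at most $1+\eta v/B$ per round.

Put $U=\sum_tu_k(t)\le T$ for any group $k$. Its final weight $(1+\eta)^U$ is at most the total weight. Using $\ln(1+\eta)\ge\eta-\eta^2/2$, we get
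$$\eta U-\frac{\eta^2T}{2}\ \le\ U\ln(1+\eta)\ \le\ \ln g+\frac{T\eta v}{B}.$$
As $\ln g=\eta^2T/2$, the expected regret $BU/T$ of group $k$ is at most $v+B\eta$. ∎
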